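# A Sharp Threshold for Ternary Hard-Threshold Compression in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Error-Feedback, a hard threshold $\lambda$ keeps each client's residual below $\sqrt d\,\lambda$, where $d$ is the number of parameters. The analysis of $\gamma$-FedHT rests on this bound. Its authors also test a ternary variant, $\gamma$-FedHT-Q, which they do not analyze. We determine when the bound survives this quantizer. For updates of norm at most $G$, the worst-case residual is at most $\sqrt d\,\lambda/\sqrt{1-G^2/(4\lambda^2)}$ if $\lambda>G/2$. It is $dG/2+O(\sqrt d\,G)$ whenever $0<\lambda\le G/2$.

The same transition governs training on well-conditioned $\mu$-strongly convex problems. Take exact gradients, one local step, full participation, and a $1/t$ stepsize with an offset of order $d$. For large $d$ and $T$, the worst-case error after $T$ rounds is $\Theta(d\lambda^2/(\mu T^2))$ when $\lambda$ is a constant factor above $G/2$. It is $\Theta(d^2G^2/(\mu T^2))$ when $\lambda$ is a constant factor below. The vanishing threshold of $\gamma$-FedHT, scaled as in its analysis, falls in the second case. Finally, an $O(d)$-time selection rule reduces the residual to $O(\sqrt d\,\lambda+G\log d)$. For this quantizer, that order is optimal among rules that select only entries of magnitude at least $\lambda$.

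## I. Introduction

Clients in Federated Learning (FL) often shrink their uploads in two steps. A sparsifier selects some entries of the update, and a quantizer shortens the selected values. Error-Feedback (EF) stores the unsent part in a residual and adds it to the next update. The size of this residual determines the compression term in convergence bounds.

The hard-threshold sparsifier controls the residual by construction: no entry exceeds the threshold, whatever the data [3]. Lu et al. [1] use this property in $\gamma$-FedHT, whose threshold first rises and then tends to zero. They also test $\gamma$-FedHT-Q, which appends the quantizer of Sparse Ternary Compression (STC) [2]. That quantizer sends the signs of the selected entries and their mean magnitude. It did little harm in their experiments, but their theorems cover only the unquantized method.

Existing tools do not settle whether the guarantee extends. The combined operator has unbounded error, so the theory of absolute compressors [3], [4] does not apply. The contraction arguments used for sign compressors [5]–[7] give a residual of $O(\sqrt d\,\lambda+dG)$. This leaves a gap of order $d$ in the compression term.

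We show that both orders occur, and that *the boundary between them is exactly $\lambda=G/2$*. Our contributions are the following.

- **A phase transition.** We bound the worst-case residual on both sides of $G/2$. The leading constant is exact at and below this value, and asymptotically exact as $\lambda$ approaches it from above. Below it, the messages can become permanently dense (Theorem 1).
- **Matching convergence bounds.** We treat strongly convex FL with one local step and full participation. The upper bounds need a large stepsize offset. The lower bounds use four quadratics with a common Hessian and no noise. In this setting the vanishing threshold loses a factor of order $d$ against a constant one (Theorems 2 and 3).
- **An optimal repair.** Choosing among $O(\log d)$ dyadic thresholds removes the transition in $O(d)$ time. No selection rule avoids the remaining $G\log d$ term with this quantizer (Theorem 4).

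These are worst-case results. We report no experiments and do not dispute those of [1].

## II. Preliminaries

**The problem:** We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The minimizer is $x^*$, the minimum is $f^*$, and $\|\cdot\|$ is the Euclidean norm.

**The compressor:** Given $v\in\mathbb R^d$ and a set $A$ of coordinates, let $m$ be the mean of $|v_j|$ over $A$, with $m=0$ if $A$ is empty. The STC quantizer outputs the vector $q$ that equals $m\,\mathrm{sign}(v_j)$ on $A$ and zero elsewhere. We set $\mathrm{sign}(0)=1$. Since $\langle v,q\rangle=|A|m^2$,

$$\|q\|^2=|A|m^2,\qquad \|v-q\|^2=\|v\|^2-\|q\|^2. \tag{1}$$

For a cutoff $\theta>0$, let $Q_\theta(v)$ be the output for $A=\{j:|v_j|\ge\theta\}$. We call these coordinates *active*.

**$\gamma$-FedHT-Q:** As in STC, the residual receives both the sparsification error and the quantization error. With $e_0^i=0$ and stochastic gradients $g_t^i$ at $x_t$, the method is

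$$v_t^i=e_t^i+\gamma_tg_t^i,\qquad q_t^i=Q_{\theta_t}(v_t^i),\qquad e_{t+1}^i=v_t^i-q_t^i,\qquad x_{t+1}=x_t-\frac1n\sum_i q_t^i. \tag{2}$$

**Threshold schedules:** We write $\theta_t=\gamma_t\lambda_t$ and call $\lambda_t$ the threshold. The stepsize is $\gamma_t=3/(\mu(t+b))$, as in [1], with a free offset $b$. A schedule is *regular* if $\theta_t$ is nonincreasing and $\theta_t/\gamma_t^2$ is nondecreasing. Constant thresholds are regular. So is the default schedule of [1],

$$\lambda_t^2=\lambda_0^2\,\frac{\gamma_t\bar\gamma}{\gamma_t^2+\bar\gamma^2},\qquad \bar\gamma=\sqrt{\gamma_0\gamma_T}, \tag{3}$$

in which $\lambda_0$ on the right is a hyperparameter. Under (3), $\lambda_{T-1}\to0$ as $T\to\infty$.

The scaling $\theta_t=\gamma_t\lambda_t$ is the one behind the error bound $d\gamma^2\lambda^2$ in [1] and [3]. The pseudocode of [1] can also be read as using (3) itself as the cutoff. That schedule is not regular, and our convergence theorems do not cover it.

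**The worst-case residual:** Consider one client with $e_0=0$ and

$$e_{t+1}=e_t+u_t-Q_\lambda(e_t+u_t),\qquad \|u_t\|\le G.$$

Let $R$ be the supremum of $\|e_t\|$ over all times and all such inputs. The inputs are arbitrary, so upper bounds on $R$ apply under any number of local steps and any participation pattern. In that use, $G$ bounds one round's update.

## III. Motivation

### A. How the quantizer traps mass

Suppose the active coordinates are coordinate 1, with value $P$, and $K$ others of common magnitude $s\le P$. Then $m=(P+Ks)/(K+1)$. After compression,

$$\text{the }K\text{ others have magnitude } a=\frac{P-s}{K+1},\quad\text{and coordinate 1 has value } Ka. \tag{4}$$

The quantizer sends too little on coordinate 1 and overshoots on the others.

If $a\ge\lambda$, the overshoot makes those coordinates active again. Under the input $(2a,0,\dots,0)$, rule (4) then reproduces the same state up to signs. This cycle traps mass $Ka$ on coordinate 1, and the input is admissible when $2a\le G$. The cycle therefore exists once $G\ge2\lambda$.

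### B. What remains to be shown

For $G\le\lambda$, induction shows that every residual entry has magnitude at most $\lambda$. Two questions remain.

- This entrywise bound fails for $\lambda<G<2\lambda$. Can some other mechanism produce a residual of order $d$ there?
- Can training reach the cycle from a zero residual, with $K$ of order $d$? One update can lift only $G^2/\lambda^2$ coordinates from zero to the threshold.

We answer no to the first question and yes to the second.

## IV. Dyadic Threshold Selection

The cycle persists because many small entries pull down the mean. We can prevent this by raising the cutoff when doing so reduces the error. By (1), this means maximizing the norm of the message, the criterion used for ternary weights in [10].

> **Algorithm 1: the dyadic compressor $Q^\star_\theta(v)$**
>
> 1. If $\|v\|_\infty<\theta$, return $0$.
> 2. Set $\ell^*=\lfloor\log_2(\|v\|_\infty/\theta)\rfloor$ and $J=\lceil\log_4d\rceil+1$.
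> 3. Among the vectors $Q_{2^\ell\theta}(v)$ with $\max\{0,\ell^*-J+1\}\le\ell\le\ell^*$, return one of largest norm.

One pass finds $\ell^*$. A second pass records counts and magnitude sums in $J$ buckets, indexed by the binary exponent of $|v_j|/\theta$. Suffix sums give all candidate norms, and a third pass writes the message. With constant-time access to exponents, the cost is $O(d)$. The message format is unchanged.

## V. Theoretical Analysis

### A. Regularity Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Given the past, the errors $g_t^i-\nabla f_i(x_t)$ are independent across clients, have mean zero, and have expected squared norm at most $\sigma^2$.

**Assumption 3.** Almost surely, $\|g_t^i\|\le G$ for all $i$ and all $t<T$.

We impose Assumption 3 along the run, since a strongly convex function has no global gradient bound. It is an almost-sure bound, whereas [1] bounds the second moment.

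### B. Main Results

**Theorem 1 (Phase transition).** Let $d\ge2$ and $\rho=G/\lambda$.

(a) If $\rho<2$, then

$$\sqrt d\,\lambda\le R\le\frac{\sqrt d\,\lambda}{\sqrt{1-\rho^2/4}}.$$

Moreover, for $\rho=2-\epsilon$ with $0<\epsilon<1/2$,

$$\liminf_{d\to\infty}\frac{R}{\sqrt d\,\lambda}\ge(1-2\epsilon)\sqrt{\frac{1-3\epsilon/4}{\epsilon}}.$$

(b) If $\rho\ge2$, then

$$\tfrac12\sqrt{d(d-1)}\,G\le R\le\tfrac12dG+2\sqrt d\,G+10G.$$

(c) If $\rho<2$, the first $T$ messages have at most $\rho^2+2\rho\sqrt{d/(1-\rho^2/4)}$ nonzero entries on average, for every $T$. If $\rho>2$, some input sequence is eventually equal to $(G,0,\dots,0)$ and yet every sufficiently late message has $d$ nonzero entries.

**Remark 1.** The two factors in (a) that depend on $\rho$ are both $(1+o(1))/\sqrt\epsilon$ as $\epsilon\to0$. The bounds in (b) do not involve $\lambda$, so all thresholds in $(0,G/2]$ have the same worst-case residual to leading order.

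**Theorem 2 (Upper bounds).** Let Assumptions 1–3 hold, let the schedule be regular, and let $b\ge3\kappa$ and $N=T+b-1$. Then

$$\mathbb Ef(x_T)-f^*\le\frac{9\kappa\sigma^2}{n\mu N}+L\Big(\frac bN\Big)^5\|x_0-x^*\|^2+\frac{441\,\kappa^3V^2}{\mu N^2} \tag{5}$$

in each of the following cases.

(a) For some $\epsilon\in(0,1)$, we have $G\le2(1-\epsilon)\lambda_t$ for all $t<T$ and $b\ge6\epsilon^{-3/2}\sqrt d$. Here $V=2\sqrt{d/\epsilon}\,\lambda_{T-1}$.

(b) We have $b\ge18d$. Here $V=2\sqrt d\,\lambda_{T-1}+6dG$.

**Theorem 3 (Lower bounds).** Fix $T\ge b\ge3$ and a regular schedule, and put $\lambda=\lambda_{T-1}$. Each bound below holds for some starting point and some four quadratics with Hessian $\mu I$, whose exact gradients satisfy Assumption 3.

(a) For every $\lambda>0$,

$$f(x_T)-f^*\ge\frac1{16\mu}\min\Big\{\frac{d\lambda^2}{T^2},\,G^2\Big\}.$$

(b) If $G\ge2(1+\epsilon)\lambda$ with $\epsilon\in(0,1]$, and $\min\{d,T\}\ge C_\epsilon$, then

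$$f(x_T)-f^*\ge c_\epsilon\frac{G^2}{\mu}\min\Big\{\frac{d^2}{T^2},\,1\Big\}.$$

The constants $c_\epsilon,C_\epsilon>0$ depend only on $\epsilon$. The instances depend on $T$ and the schedule.

**Corollary 1.** Let $\mathcal E_T$ be the worst final error under Assumptions 1 and 3 with exact gradients. Fix $\epsilon\in(0,1)$, take $d$ large in terms of $\epsilon$, and fix $b\ge\max\{3\kappa,18d\}$. For all sufficiently large $T$, the following orders hold, with constants depending only on $\epsilon$ and $\kappa$.

| Threshold schedule | $\mu T^2\,\mathcal E_T$ |
|---|---|
| Constant $\lambda$ with $G\le2(1-\epsilon)\lambda$ | $\Theta(d\lambda^2)$ |
| Constant $\lambda$ with $G\ge2(1+\epsilon)\lambda$ | $\Theta(d^2G^2)$ |
| Schedule (3), with any fixed $\lambda_0>0$ | $\Theta(d^2G^2)$ |
| Best regular schedule, attained in order by $\lambda_t=G$ | $\Theta(dG^2)$ |

*Proof.* Combine Theorems 2 and 3. For the lower bound in the last row, use Theorem 3(b) with $\epsilon=1/2$ when $\lambda_{T-1}\le G/3$, and Theorem 3(a) otherwise. ∎

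**Remark 2.** The asymptotic $O(1/T)$ rate survives quantization, but it starts late. When $T$ is of order $d$, Theorem 3(b) gives error $\Omega(G^2/\mu)$ for all sufficiently small $\lambda_0>0$. On that instance, the bound in Theorem 1 of [1] becomes $O(G^2/(\mu T))$ as $\lambda_0\to0$. That theorem therefore does not extend to $\gamma$-FedHT-Q as defined in (2).

**Theorem 4 (Optimal selection).** Let $\Lambda=2\log_2d+10$.

(a) With $Q^\star$ in place of $Q$, the worst-case residual is at most $2\sqrt d\,\lambda+6\Lambda G$. Under Assumptions 1–3, for a regular schedule and $b\ge\max\{3\kappa,18\Lambda\}$, bound (5) holds with $V=2\sqrt d\,\lambda_{T-1}+6\Lambda G$.

(b) Every selection rule, followed by the STC quantizer with EF, has worst-case residual at least $G(\ln d-4)/8$. If it selects only entries of magnitude at least $\lambda$, its worst-case residual is also at least $\sqrt d\,\lambda$.

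### C. Proof of Theorem 1

The critical ratio 2 comes from the following inequality.

**Lemma 1.** For every $v$ and every $c\ge2\theta$,

$$\|Q_\theta(v)\|^2\ge4\theta\sum_j(|v_j|-\theta)_+\qquad\text{and}\qquad\|Q_\theta(v)\|^2\ge2c\|v\|_1-dc^2.$$

*Proof.* Since $m^2\ge2cm-c^2$, we have $|A|m^2\ge\sum_{j\in A}(2c|v_j|-c^2)$. Taking $c=2\theta$ gives the first bound. For $c\ge2\theta$, the corresponding terms with $j\notin A$ are negative. Adding them gives the second bound. ∎

**Lemma 2.** Let $0\le\beta<1$ and $r=\sqrt{d/(1-\beta^2)}$. If $\|v\|\le(r+2\beta)\theta$, then $\|v-Q_\theta(v)\|\le r\theta$.

*Proof.* Scale so that $\theta=1$, and let $X=\sum_j(|v_j|-1)_+$. Then $\|v\|^2\le d+2X+X^2$.

Suppose the conclusion fails. By (1) and Lemma 1, $r^2<\|v\|^2-4X$. Our two bounds on $\|v\|$ give

$$X<\beta r+\beta^2,\qquad r^2<d-1+(X-1)^2.$$

Since $r^2\ge d$ and $X\ge0$, the second inequality forces $X>2$. The first then gives $0<X-1<\beta r$. Hence $(1-\beta^2)r^2<d-1$, a contradiction. ∎

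**Upper bounds in (a) and (c).** Induction using Lemma 2 with $\beta=\rho/2$ proves the bound on $R$.

By (1), the messages satisfy $\|q_t\|^2\le\|e_t\|^2-\|e_{t+1}\|^2+2RG+G^2$. Therefore

$$\frac1T\sum_{t<T}\|q_t\|^2\le2RG+G^2. \tag{6}$$

Each nonzero entry of $q_t$ has magnitude at least $\lambda$, which proves the first claim of (c).

**Upper bound in (b).** Put $y_t=\|e_t\|$ and $r=dG/2+2\sqrt d\,G+9G$. We always have $y_{t+1}\le y_t+G$. It suffices to prove that

$$y_{t+1}\ge r\quad\Longrightarrow\quad y_{t+2}\le\max\{y_t,y_{t+1}\},$$

since induction then gives $y_t\le r+G$. Assume $y_{t+1}\ge r$, and let $v$, $A$ and $m$ belong to round $t$.

*Case $m\ge8G$.* We have $\|v\|\ge r\ge2\sqrt d\,\lambda$, so

$$\|q_t\|^2=m\|v_A\|_1\ge m(\|v\|-\sqrt d\,\lambda)\ge4G\|v\|.$$

By (1), $y_{t+1}\le\|v\|-2G\le y_t-G$. Thus $y_{t+2}\le y_t$.

*Case $m<8G$.* The deviations $|v_j|-m$ sum to zero on $A$. Let $M$ be the sum of the positive ones. The negative ones have total size $M$, and each has size at most $m$. Therefore

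$$\|e_{t+1}\|_1\ge2M,\qquad y_{t+1}\le\sqrt{M^2+mM}+\sqrt d\,\lambda\le M+4G+\tfrac12\sqrt d\,G.$$

For $v'=e_{t+1}+u_{t+1}$, it follows that

$$\|v'\|_1-\|v'\|\ge(2y_{t+1}-8G-2\sqrt d\,G)-(y_{t+1}+G)\ge dG/2.$$

Lemma 1 with $c=G$ gives $\|q_{t+1}\|^2\ge2G\|v'\|$. By (1), $y_{t+2}\le\|v'\|-G\le y_{t+1}$.

**Preloading.** For the lower bounds, scale so that $\lambda=1$. Small inputs can bring any coordinates to any magnitudes below 1 without triggering a message. This already proves $R\ge\sqrt d$. Both constructions below start with coordinate 1 at zero and all other coordinates *waiting* at magnitude $1-1/d$.

**Lower bounds in (b) and (c).** We maintain a group of $K$ coordinates of magnitude $1-Y/K$, while coordinate 1 has value $K-Y$. Initially $K=Y=0$, and we read $Y^2/K$ as zero. We use two moves, each with an input of norm 2.

*Refill* applies when $K\ge1$ and $0\le Y\le1$. Raise the group to magnitude 1 and give coordinate 1 the input $z=\sqrt{4-Y^2/K}$. By (4), the new value of $Y$ is

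$$Y'=\frac K{K+1}(Y+2-z). \tag{7}$$

Since $0\le2-z\le Y^2/(2K)$, we get $0\le Y'\le Y\,\frac{K+1/2}{K+1}$. Repeated refills therefore drive $Y$ to zero.

*Enlarge* applies when $0\le Y\le1/(2d)$ and $K<d-1$. Raise the group and one waiting coordinate to magnitude 1. This uses squared norm $s=Y^2/K+1/d^2$. Give coordinate 1 the input $z=\sqrt{4-s}$. By (4), the enlarged group has

$$0\le Y'=\frac{K+1}{K+2}(3+Y-z)\le\frac{K+1}{K+2}\Big(1+Y+\frac s2\Big)\le1,$$

where the last step uses $Y+s/2\le1/d$.

In both moves coordinate 1 has value at least 1 before compression, as (4) requires. Together they reach $K=d-1$ with $Y$ arbitrarily small. Thus $R\ge\sqrt{d(d-1)}$, which settles $G=2$.

If $G>2$, take $Y$ small and refill once with $z=\sqrt{G^2-Y^2/K}>2+Y$. By (7), the group now has magnitude $a>1$. From then on, use the input $(G,0,\dots,0)$. Rule (4) gives

$$a'=\frac{K-1}{K+1}\,a+\frac2{K+1}\cdot\frac G2.$$

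All coordinates stay active, $a$ tends to $G/2$, and $\|e_t\|$ tends to $\sqrt{d(d-1)}\,G/2$.

**Lower bound near the critical point.** Fix $a\in(0,\rho-1)$, put $B=\sqrt{\rho^2-(1+a)^2}$, and fix $0<\nu<B/(1-a)$. Choose $\eta\in(0,a)$ with $\nu(1-a+\eta)<B$.

In round $t$, give coordinate 1 the input $1+a$ and raise $K_t$ waiting coordinates to magnitude 1, with $K_t$ nondecreasing. By (4), they land at magnitude

$$a_t=\frac{K_{t-1}a_{t-1}+a}{K_t+1}\le a<1,$$

where the product in the numerator is initially zero. While $K_t$ is constant, $a_t$ increases to $a$. Increasing $K_t$ by one lowers $a_t$ by at most $1/K_t$.

Start with $K_t=\lceil2/\eta\rceil$ and use fresh coordinates until $a_t\ge a-\eta/2$. Abandon these coordinates, whose number does not depend on $d$. Afterwards, increase $K_t$ by one whenever $a_{t-1}\ge a-\eta/2$, until it reaches $K^*=\lfloor\nu\sqrt d\rfloor$. This keeps $a_t\ge a-\eta$.

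To supply the waiting coordinates, form $k+1$ blocks of size $K^*$ from the unused ones, where $k=(1+o(1))\sqrt d/\nu$. Use the blocks cyclically. During the $k$ rounds between two uses, restore each used coordinate to magnitude $1-1/d$ in equal increments. The squared input norm outside coordinate 1 is at most

$$\frac{K^*(1-a+\eta)^2}{k}+\frac{K^*}{d^2}=\nu^2(1-a+\eta)^2+o(1).$$

This is below $B^2$ for large $d$, so the inputs are admissible. Coordinate 1 tends to $K^*a$. Hence $\liminf R/\sqrt d\ge aB/(1-a)$. Taking $\rho=2-\epsilon$ and $a=1-2\epsilon$ completes the proof. ∎

### D. Proof of Theorem 2

We first prove $\|e_{t+1}^i\|\le w_t$, where $w_t$ is a nonnegative combination of $\theta_t$ and $\gamma_t$. For any such combination, regularity makes $(t+b)^2w_t$ nondecreasing. In particular,

$$w_{t-1}\le(1+3/b)\,w_t\le2w_t. \tag{8}$$

In case (a), apply Lemma 2 with $\beta=1-\epsilon/2$. Then $r\le2\sqrt{d/\epsilon}$ and $3r/b\le\epsilon$. If $\|e_t^i\|\le r\theta_{t-1}$, then

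$$\|v_t^i\|\le\big(r+\epsilon+2(1-\epsilon)\big)\theta_t=(r+2\beta)\theta_t,$$

so $\|e_{t+1}^i\|\le r\theta_t$. The induction starts from $e_0^i=0$, and we may take $w_t=2\sqrt{d/\epsilon}\,\theta_t$.

Case (b) uses the standard contraction argument, as in [5], [6].

**Lemma 3.** Suppose a compressor satisfies (1) and $\|v\|^2\le d\theta^2+\Lambda\|q\|^2$, with $\Lambda\ge1$. For a regular schedule and $b\ge18\Lambda$, we may take $w_t=2\sqrt d\,\theta_t+6\Lambda\gamma_tG$. The same bound holds for a constant stepsize and cutoff.

*Proof.* If $\|v_t^i\|\le2\sqrt d\,\theta_t$, the claim follows from (1). Otherwise $\|q_t^i\|^2\ge\frac3{4\Lambda}\|v_t^i\|^2$. By (1), (8) and induction,

$$\|e_{t+1}^i\|\le\Big(1-\frac1{3\Lambda}\Big)\Big(1+\frac3b+\frac1{6\Lambda}\Big)w_t\le w_t.$$

With constant parameters, the term $3/b$ is absent. ∎

The operator $Q_\theta$ satisfies the hypothesis with $\Lambda=d$, because $\|v_A\|^2\le\|v_A\|_1^2=|A|\,\|q\|^2$.

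We finish with the virtual sequence of [8]. Let bars denote client averages, and put $y_t=x_t-\bar e_t-x^*$. By (2),

$$y_{t+1}=y_t-\gamma_t\bar g_t. \tag{9}$$

Write $\tau=t+b$ and $s=\mu\gamma_t=3/\tau$. Since $\gamma_t\le1/L$, a gradient step on $f$ contracts distances by the factor $1-s$. Together with $\|\bar e_t\|\le2w_t$, this gives

$$\|y_t-\gamma_t\nabla f(x_t)\|\le(1-s)\|y_t\|+2s\kappa w_t.$$

Square this using Young's inequality with parameter $s/3$. Note that $(1-s)^2(1+s/3)\le(1-s)^{5/3}\le(1-1/\tau)^5$ and $(1+3/s)s^2\le4s$. For $Z_t=\mathbb E\|y_t\|^2$, Assumption 2 yields

$$\tau^5Z_{t+1}\le(\tau-1)^5Z_t+48\kappa^2\tau^4w_t^2+\frac{9\tau^3\sigma^2}{n\mu^2}.$$

Summing over $t<T$ and using $\tau^2w_t\le N^2w_{T-1}$ gives

$$Z_T\le(b/N)^5Z_0+48\kappa^2w_{T-1}^2+\frac{9\sigma^2}{n\mu^2N}.$$

Finally, $\mathbb Ef(x_T)-f^*\le L(Z_T+w_{T-1}^2)$ and $w_{T-1}=3V/(\mu N)$. This proves (5). ∎

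### E. Proof of Theorem 3

Write $\theta=\theta_{T-1}$, $\gamma=\gamma_{T-1}$ and $\Gamma_t=\sum_{s\le t}\gamma_s$. Since $T\ge b$, we have $\gamma\ge3/(2\mu T)$. All our instances have the form

$$f_i(x)=\frac\mu2\|x\|^2+\langle p_i,x\rangle,\qquad\sum_{i=1}^4p_i=0,$$

so $x^*=0$.

**Part (a).** Let $\delta=\theta/\Gamma_{T-1}$. If $\sqrt d\,\delta\le G$, take $x_0=0$, $p_1=\delta\mathbf 1$ and $p_2=p_3=p_4=-\delta\mathbf 1/3$. The only nonzero message is $\theta\mathbf 1$, sent by client 1 in the last round. The error is $\mu d\theta^2/32\ge d\lambda^2/(16\mu T^2)$.

Otherwise, take all $p_i=0$ and $x_0=G\mathbf 1/(\mu\sqrt d)$. Nothing is ever sent, and the error is $G^2/(2\mu)$.

**Part (b).** The construction of Theorem 1 used inputs tailored to each round. With fixed quadratics we use a weaker control: a small constant drift sets the round in which a coordinate first reaches the cutoff. The next lemma shows that this is enough. We have not optimized its constants.

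**Lemma 4.** Let $\eta=\epsilon/100$, $c_0=\eta^2/3000$ and $z\ge2+\epsilon$. Consider $W\ge1200/\eta^2$ rounds of EF with $Q_{\theta_t}$, where $\theta_t\in[1,1+\eta]$, under these rules.

- Coordinate 1 starts at zero and receives inputs $z_t\in[z,2z]$.
- Each of $W$ further coordinates is inactive until we *release* it. We may do so once, after seeing $z_t$. In that round its value before compression is $\theta_t$.
- The later inputs of a released coordinate have total absolute value at most $\eta$. Coordinates released together receive identical inputs.

Some release rule keeps the residual $H$ of coordinate 1 nonnegative in every round and ends with $H\ge c_0zW$.

*Proof.* Call a released coordinate *retired* once its residual has magnitude at most $3/4$. It never becomes active again.

Say that a group of $K\ge1$ coordinates, released together, is *held at level $a$* if three conditions hold: their common residual has magnitude $a\ge1+2\eta$, we have $H=Ka$, and all other released coordinates are retired. Call the state *clear* if all released coordinates are retired. We use three moves.

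*Hold.* With a group held, release nothing. The group has magnitude $s\in[a-\eta,a+\eta]$ before compression, so it is active. By (4), $a'=a+(z_t-a-s)/(K+1)$. With $\bar a=(z-\eta)/2$,

$$a+\frac{2(\bar a-a)}{K+1}\le a'\le a+\frac{2z}{K+1}. \tag{10}$$

Thus $a'\ge\min\{a,\bar a\}\ge1+2\eta$, and the group remains held. After at least $K+1$ holds, its level is at least $(1-\exp(-2))\,\bar a\ge z/3$.

*Sweep.* Suppose the state is clear, or a group is held at level at most $3/2$. Release $\lceil4(H+z)\rceil$ coordinates. The active magnitudes exceed $\theta_t$ by at most $2H+2z$ in total, so $\theta_t\le m\le\theta_t+1/2$. Every active coordinate except the first lands at magnitude at most $1/2+\eta$. The state becomes clear, and $H$ increases by $z_t-m\in[z/5,2z]$.

*Capture.* Suppose the state is clear and $H\ge z/\eta$. Release $K$ coordinates, where

$$K+1=\Big\lfloor\frac{H+z_t-\theta_t}{1+2\eta}\Big\rfloor.$$

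Then $(1-3\eta)H\le K\le(1+2\eta)H$, and in particular $K\ge8z$. By (4), the new group is held at a level in $[1+2\eta,3/2]$.

A *stage* starts from a clear state with $H\ge z/\eta$. It captures a group, holds it until its level is at least $1+\epsilon/4$, and then sweeps. By (10), each of these holds raises the level by at least $\epsilon/(4(K+1))$ and at most $1/4$. So there are at most $K+1$ holds, and the sweep starts at level at most $3/2$.

The stage ends in a clear state, with a value $H'$ satisfying

$$(1+\epsilon/5)H\le(1+\epsilon/4)K\le H'\le\tfrac32K+2z\le2H.$$

It uses at most $K+3\le8H$ rounds and at most $7K+4z+1\le8H$ coordinates.

Suppose first that $W\ge120z/\eta^2$. Sweep until $H\ge z/\eta$. This takes at most $6/\eta$ rounds and $30z/\eta^2\le W/4$ coordinates, and it leaves $H<\eta W/2$. Now run stages while $H<\eta W/2$. Since $H$ grows geometrically, they use at most

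$$8\cdot\frac{\eta W}2\cdot\frac6\epsilon=0.24\,W$$

rounds, and at most that many coordinates. They end with $\eta W/2\le H\le\eta W$.

Capture a final group, whose size satisfies $\eta W/3\le K\le2\eta W$. Enough coordinates are available, and at least $W/2\ge K+1$ rounds remain. Holding to the end gives $H\ge Kz/3\ge c_0zW$.

Suppose instead that $W<120z/\eta^2$, so that $z>10$. In the first round, release $K=\lfloor\eta^2W/480\rfloor$ coordinates. Then $2\le K\le z/4$, and by (4) the group is held at level at least $(z-2)/(z/4+1)\ge2$. Holding to the end gives $H\ge Kz/3\ge c_0zW$. ∎

**The instance.** Take $\eta$ and $c_0$ from Lemma 4. Put $W=\min\{d-1,\lfloor c_0T/100\rfloor\}$ and $t_0=T-W$. We choose $C_\epsilon$ large enough that $W\ge1200/\eta^2$. Regularity gives, for $t_0-1\le t<T$,

$$\gamma\le\gamma_t\le(1+\eta)\gamma,\qquad\theta\le\theta_t\le(1+\eta)\theta,\qquad\sum_{s=t_0}^{T-1}\mu\gamma_s\le\frac{c_0}{25}. \tag{11}$$

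Let $x_0=0$, $\zeta=(1-2\eta)G$, and

$$p_1=(\zeta,\delta),\qquad p_2=(\zeta,-\delta),\qquad p_3=p_4=(-\zeta,0),$$

where $\delta\in\mathbb R^{d-1}$ is chosen below. The compressor commutes with sign changes of coordinates, so the messages of clients 1 and 2 cancel outside coordinate 1. Hence $x_t=(\chi_t,0,\dots,0)$ for all $t$, and client 1 has the constant gradient entry $\delta_j$ in each coordinate $j\ge2$.

To release coordinate $j$ in round $t_j\ge t_0$, set $\delta_j=\theta_{t_j}/\Gamma_{t_j}$. It is then inactive before $t_j$ and equals the cutoff in that round. Set $\delta_j=0$ for coordinates that are never released. An unreleased coordinate affects no message, so we can choose the release times round by round without changing the earlier messages or iterates.

We have $\delta_j\le2\lambda/T$. Therefore $\|\delta\|\le\eta G$, and each coordinate receives total input at most $\eta\theta$ after its release.

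**The run.** Before round $t_0$ all messages cancel, so $x_{t_0}=0$. In round $t_0-1$, coordinate 1 is the only active coordinate of each client. Its residual is therefore zero at time $t_0$.

From then on, apply the rule of Lemma 4 to client 1, measuring values in units of $\theta$ and taking

$$z=(1-3\eta)G/\lambda\ge2+\epsilon.$$

Let $H_t$ be the first residual entry of client 1, in the original units, and let $U=G\sum_{s=t_0}^{T-1}\gamma_s$. We prove $|\chi_t|\le U$ by induction.

As long as this bound holds, (11) gives $\mu|\chi_t|\le\eta G$. This has three consequences. All gradients have norm at most $G$. The inputs of client 1 satisfy the hypotheses of Lemma 4. Clients 3 and 4 exceed the cutoff in their only nonzero coordinate, so they send their updates exactly.

Lemma 4 keeps $H_{t+1}$ nonnegative, and this entry never grows by more than its input. Hence $0\le H_{t+1}\le U$. The first coordinate of (9) reads

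$$\chi_{t+1}=\frac{H_{t+1}}2-\sum_{s=t_0}^{t}\mu\gamma_s\chi_s. \tag{12}$$

By (11), $|\chi_{t+1}|\le U$, which closes the induction.

Lemma 4 now gives $H_T\ge c_0zW\theta\ge0.9\,c_0U$. By (11) and (12),

$$\chi_T\ge0.45\,c_0U-\frac{c_0U}{25}\ge\frac{c_0\gamma GW}3\ge\frac{c_0GW}{2\mu T}.$$

Thus $f(x_T)-f^*\ge c_0^2G^2W^2/(8\mu T^2)$. Since $W=\Omega_\epsilon(\min\{d,T\})$, this proves (b). ∎

**Remark 3.** Without the quantizer, the messages in this instance cancel in every coordinate, and $x_t=x^*$ throughout. The quantizer causes the entire error.

### F. Proof of Theorem 4

**Part (a).** Let $D=\|Q^\star_\theta(v)\|^2$. We show that $\|v\|^2\le d\theta^2+\Lambda D$. This is immediate if $\|v\|_\infty<\theta$.

Otherwise, let $n_\ell$ count the entries of magnitude at least $2^\ell\theta$. Grouping entries by dyadic magnitude gives

$$\|v\|^2\le d\theta^2+4\sum_{\ell=0}^{\ell^*}n_\ell4^\ell\theta^2.$$

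By (1), each level examined by Algorithm 1 contributes at most $D$ to the sum. In particular, $4^{\ell^*}\theta^2\le D$. The remaining levels contribute at most $dD\sum_{k\ge J}4^{-k}\le D/3$. The claim follows because $4(J+1/3)\le\Lambda$. Lemma 3 and the rest of Section V-D now apply.

**Part (b).** Let $h=\sum_{j\le d}1/j$, and use the constant input $u$ with $u_j=G/\sqrt{jh}$. Its norm is $G$, and any $k$ of its entries sum to at most $2G\sqrt{k/h}$. Every ternary message $q$ therefore satisfies $\langle u,q\rangle\le2G\|q\|/\sqrt h$.

Suppose the residual norms are bounded by $R'$. Since $\sum_{t<T}q_t=Tu-e_T$, the average of $\langle u,q_t\rangle$ tends to $G^2$. By Cauchy–Schwarz,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|q_t\|^2\ge\frac{G^2h}4.$$

Inequality (6) uses only (1), so it holds for every selection rule, with $R'$ in place of $R$. Hence $R'\ge G(h-4)/8\ge G(\ln d-4)/8$. Preloading proves the bound $\sqrt d\,\lambda$. ∎

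## VI. Related Works

**Hard thresholds with EF:** Sahu et al. [3] analyze absolute compressors and obtain a strongly convex compression term of $\tilde O(Ld\lambda^2/(\mu^2T^2))$. Danilova and Gorbunov [4] add arbitrary sampling and variance reduction. Lu et al. [1] study stepsize-dependent thresholds in FL. Theorem 2(a) gives the same dependence on $d$, $\lambda$ and $T$ as [3] for an operator that is not an absolute compressor.

**Sign and ternary compression:** Sattler et al. [2] introduce STC. Karimireddy et al. [5] analyze scaled sign compression with EF, whose worst-case contraction coefficient is $1/d$. The closest analyses of sparsification followed by signs are those of Basu et al. [6] and Li and Li [7]. Both use a fixed number of selected entries and argue through contraction. Theorem 2(b) adapts that argument. Smirnova and Kravatskiy [12] note that a residual generated by the scaled sign recursion need not stay dense. We know of no earlier result that locates the transition at $G/2$ or proves matching bounds for the thresholded operator.

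**Tight theory of EF:** Thomsen, Taylor and Dieuleveut [9] give tight analyses under a contraction assumption on the compressor. The transition studied here is invisible to a contraction coefficient, because rescaling turns $Q_\lambda$ into $Q_{\lambda'}$ for any $\lambda'>0$. It depends on which residuals bounded inputs can reach.

**Ternary approximation:** Choosing a cutoff to minimize the ternary approximation error appears in [10]. The logarithmic loss from dyadic decomposition, and the extremal profile $j^{-1/2}$, are classical in the approximation of vectors by binary ones; see, for example, [11]. Theorem 4 applies these ideas to the EF residual.

## VII. Conclusion

With the STC quantizer and EF, the worst-case residual of hard-threshold compression grows as $\sqrt d$ for a fixed threshold above $G/2$, and linearly in $d$ at or below it. In the setting of Corollary 1, a vanishing threshold therefore costs a factor of order $d$ in the final error. Dyadic selection removes the transition while keeping the message format and the $O(d)$ running time. Matching convergence bounds for non-convex losses, several local steps and partial participation remain open.
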